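# Convergence of Empirical Z-estimators without Uniform Convergence of the Risk Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the theorem of Pelckmans, De Brabanter, Suykens and De Moor on the convergence of empirical Z-estimators to the risk minimizer. The proof uses only dominated convergence, compactness and the law of large numbers for finitely many real random variables. A separated root forces the risk to grow linearly, and this growth keeps the radial component of the empirical score away from zero at infinity. For convex losses, inspecting the score at $2D$ points is enough. An example shows that the broadest reading of the original statement is false without a condition on the tails of the loss, and that the present argument applies to losses whose scores do not converge uniformly.

## 1 MOTIVATION

A learning algorithm typically stops when the gradient of the empirical risk is small. One would like to conclude that its output is close to the minimizer of the actual risk. The main result of Pelckmans et al. [11, Theorem 1] is such a guarantee for differentiable Lipschitz losses on the whole of $\mathbb{R}^D$. Their proof quantizes the score, counts the dichotomies induced by each level, applies a Vapnik-Chervonenkis inequality, and passes the resulting uniform law to a general consistency theorem. The textbook argument [13, Theorem 5.9] is short because it takes this uniform law as a hypothesis. Huber [8] avoids a global uniform law, but assumes, roughly, that the fluctuations of the score at infinity are smaller than its mean. Mei et al. [10] restrict the parameter to a ball. For convex losses, the usual route is the lemma that upgrades pointwise convergence of convex functions to locally uniform convergence [6, 2].

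This paper makes three contributions. First, it proves the theorem without any uniform law. Only a lower bound on the length of the empirical score is needed, and one scalar projection supplies it. Secondly, it reduces the convex case to $2D$ evaluations of the score. Thirdly, it shows that the theorem cannot hold for all empirical roots and all losses admitted in [11], so that this reading needs an additional hypothesis.

The tools are classical. Taking infima over shrinking neighborhoods and extracting a finite cover is the method of Wald [15], adapted to estimating equations by Huber [8]. Lemma 1 is the finite dimensional case of Ekeland's penalization [4], whose link with coercivity is known from [3]. Testing a score in the radial direction is familiar in regression, see e.g. [9, 12, 10]. The point of the present argument is their combination: the separation hypothesis already in the theorem yields, through Lemma 1, the positivity at infinity that Wald's method requires.

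Section 2 states and proves the theorem and then treats convex losses. Section 3 gives the example, which the proofs do not depend on. Throughout, $|\cdot|$ is the Euclidean norm and $\xrightarrow{P}$ is convergence in probability as $n\to\infty$.

## 2 RISK SCORES

### 2.1 Empirical Z-estimators

Let $Z,Z_1,Z_2,\dots$ be iid with distribution $F_Z$.

**Definition 1 (Loss, Risk and Scores)** *A loss is a function $\ell(\theta;z)\ge 0$, measurable in $z$ and continuously differentiable in $\theta\in\mathbb{R}^D$, with $E[\ell(0;Z)]<\infty$, whose score $r(\theta;z)=\nabla_\theta\ell(\theta;z)$ satisfies $|r(\theta;z)|\le L(z)$ with $E[L(Z)]<\infty$. Write*

$$\mathcal{R}(\theta)=E[\ell(\theta;Z)],\qquad r(\theta;F_Z)=E[r(\theta;Z)],\qquad r_{1:n}(\theta)=\frac1n\sum_{i=1}^n r(\theta;Z_i).$$

*A point $\theta_*$ is a separated root if $r(\theta_*;F_Z)=0$ and*

$$m(\epsilon):=\inf_{|\theta-\theta_*|\ge\epsilon}|r(\theta;F_Z)|>0\qquad\forall\epsilon>0. \tag{1}$$

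By dominated convergence, $\mathcal{R}$ is continuously differentiable with gradient $r(\cdot\,;F_Z)$. The definition covers the nonnegative Lipschitz losses and the distributions with a first moment considered in [11], and (1) is equivalent to condition (17) there. The non-collinearity assumption of [11] will not be needed.

The following notion is used only in the last part of the theorem.

**Definition 2 (Regular Tails)** *A loss has regular tails if the following holds for every $z$ and every unit vector $u$. As $t\to\infty$ and $v\to u$ through unit vectors, the radial score $v^Tr(tv;z)$ either tends to zero or has a positive lower limit.*

**Proposition 1 (Linear Models)** *Let $\ell(\theta;(x,y))=\varphi(\theta^Tx-y)$, where $\varphi\ge0$ has a bounded continuous derivative. Suppose that at each of $+\infty$ and $-\infty$, either $\varphi'\to0$ or $\liminf|\varphi'|>0$. Then $\ell$ has regular tails.*

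*Proof:* The radial score is $\varphi'(tv^Tx-y)\,v^Tx$. It tends to zero if $u^Tx=0$. Otherwise the argument of $\varphi'$ tends to the end of the real line that has the sign of $u^Tx$. If $\varphi'\to0$ there, the product tends to zero. If not, $\varphi'$ is eventually bounded away from zero and of constant sign. This is the sign of $u^Tx$ because $\varphi\ge0$, so the product has a positive lower limit. ■

In particular, it suffices that $\varphi'$ has limits at $\pm\infty$. This includes every Lipschitz $\varphi$ whose derivative is monotone, or has finitely many monotone pieces.

**Lemma 1 (Growth of the Risk)** *Let $\theta_*$ be a separated root. For all $\theta$, all $\epsilon>0$ and all $0<\delta<m(\epsilon)$,*

$$\mathcal{R}(\theta)\ge\mathcal{R}(\theta_*)\qquad\text{and}\qquad \mathcal{R}(\theta)\ge\delta\,(|\theta-\theta_*|-\epsilon). \tag{2}$$

*Proof:* Since $\mathcal{R}\ge0$, the continuous function $\mathcal{R}(\cdot)+\delta|\cdot-\theta|$ tends to infinity, so it has a minimizer $\eta$. Then $\mathcal{R}(\eta+h)\ge\mathcal{R}(\eta)-\delta|h|$ for all $h$. Hence $|r(\eta;F_Z)|\le\delta$, and $|\eta-\theta_*|<\epsilon$ by (1). Comparing the values at $\theta$ and $\eta$ gives

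$$\mathcal{R}(\theta)\ge\mathcal{R}(\eta)+\delta|\eta-\theta|.$$

Dropping $\mathcal{R}(\eta)$ gives the second inequality. Dropping the last term instead and letting $\epsilon\to0$ gives the first. ■

Call a set $U\subset\mathbb{R}^D$ *excluded* if, for some $c>0$,

$$P\Big(\inf_{\theta\in U}|r_{1:n}(\theta)|<c\Big)\to0. \tag{3}$$

Subsets and finite unions of excluded sets are excluded. The infima here and below are measurable, since by continuity they can be taken over countable dense subsets.

**Lemma 2 (Exclusion by One Projection)** *Let $U_1\supset U_2\supset\cdots$ be nonempty subsets of $\mathbb{R}^D$, let $w$ be a continuous field of unit vectors on $U_1$, and put*

$$g(z)=\lim_{k\to\infty}\ \inf_{\theta\in U_k}w(\theta)^Tr(\theta;z).$$

*If $E[g(Z)]>0$, then some $U_k$ is excluded.*

*Proof:* Let $g_k(z)$ be the $k$-th infimum. Then $g_k\uparrow g$ and $|g_k|\le L$, so $E[g_k(Z)]>0$ for some $k$. For every $\theta\in U_k$,

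$$|r_{1:n}(\theta)|\ \ge\ w(\theta)^Tr_{1:n}(\theta)\ \ge\ \frac1n\sum_{i=1}^n g_k(Z_i).$$

The right side does not depend on $\theta$ and tends in probability to $E[g_k(Z)]$. ■

The theorem of [11] asserts that the root is the risk minimizer, and that estimators with "bounded deviation from the optimum" converge to it. This phrase is not defined there. The statement attaches it to the expected score, while the comment following the proof uses the empirical score. Parts (b) to (d) below treat both, the latter with and without a boundedness assumption on the estimators.

**Theorem 1 (Convergence of Empirical Z-estimators)** *Let $\ell$ be a loss with separated root $\theta_*$, and let $\hat\theta_n$ be any sequence of estimators.*

- *(a) For every $\theta$: $\ r(\theta;F_Z)=0\iff\theta$ minimizes $\mathcal{R}\iff\theta=\theta_*$.*
- *(b) If $r(\hat\theta_n;F_Z)\xrightarrow{P}0$, then $\hat\theta_n\xrightarrow{P}\theta_*$.*
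- *(c) If $r_{1:n}(\hat\theta_n)\xrightarrow{P}0$, then $\hat\theta_n\xrightarrow{P}\theta_*$ if and only if $\hat\theta_n$ is bounded in probability.*
- *(d) If $r_{1:n}(\hat\theta_n)\xrightarrow{P}0$ and $\ell$ has regular tails, then $\hat\theta_n\xrightarrow{P}\theta_*$.*

*Proof:* (a) The point $\theta_*$ is the only root by (1), it is a minimizer by Lemma 1, and every minimizer is a root.

(b) The event $|\hat\theta_n-\theta_*|\ge\epsilon$ implies $|r(\hat\theta_n;F_Z)|\ge m(\epsilon)$.

(c) A convergent sequence is bounded in probability. For the converse, note that an excluded Borel set $U$, with $c$ as in (3), satisfies

$$P(\hat\theta_n\in U)\le P\Big(\inf_{U}|r_{1:n}|<c\Big)+P\big(|r_{1:n}(\hat\theta_n)|\ge c\big)\to0. \tag{4}$$

Given $a\ne\theta_*$, apply Lemma 2 to the open balls $U_k$ of radius $1/k$ about $a$, with the constant vector $w=r(a;F_Z)/|r(a;F_Z)|$. By continuity $g(z)=w^Tr(a;z)$, whose mean is $|r(a;F_Z)|>0$. So $a$ has an excluded neighborhood. By compactness, every set $\{\theta:|\theta-\theta_*|\ge\epsilon,\ |\theta|\le M\}$ with $\epsilon>0$ is excluded, and (4) gives

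$$\limsup_n P(|\hat\theta_n-\theta_*|\ge\epsilon)\le\limsup_n P(|\hat\theta_n|>M). \tag{5}$$

Now let $M\to\infty$.

(d) Given a unit vector $u$, apply Lemma 2 to the truncated cones

$$U_k=\{tv:\ t>k,\ |v|=1,\ |v-u|<1/k\},\qquad w(\theta)=\theta/|\theta|.$$

Here $g$ is the lower limit in Definition 2. Thus $g\ge0$, and $u^Tr(tu;z)\to0$ wherever $g(z)=0$. If $E[g(Z)]$ were zero, dominated convergence would give

$$\frac{d}{dt}\mathcal{R}(tu)=E[u^Tr(tu;Z)]\to0\qquad(t\to\infty).$$

Then $\mathcal{R}(tu)=o(t)$, contradicting (2). So every direction $u$ has an excluded cone. By compactness of the unit sphere, finitely many of these cones cover $\{|\theta|>M\}$ for some $M$. For this $M$, the right side of (5) is zero by (4). ■

Parts (a) to (c) assume nothing about the loss beyond [11], and (c) identifies exactly the sequences of approximate empirical roots for which the conclusion is true. Whenever the uniform law claimed in [11] does hold, $r_{1:n}(\hat\theta_n)\xrightarrow{P}0$ implies the hypothesis of (b), so no valid instance of the original argument is lost. Regular tails are an added hypothesis, and Section 3 shows that (d) is false if it is simply removed.

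### 2.2 Convex Losses

For a convex loss, Lemma 2 and both covering steps can be skipped. When $D=1$ it is classical that two evaluations of a monotone score bracket its roots [13, Lemma 5.10]. The next result does the same in dimension $D$. Its test points minimize linear tilts of the risk; random tilts are used for a different purpose in [1].

**Proposition 2 ($2D$ Test Points)** *Let $\ell$ be a loss that is convex in $\theta$, with separated root $\theta_*$. Let $\epsilon>0$ and $0<\delta<m(\epsilon)$. There is a nonrandom set $A$ of $2D$ points such that, for every sample and every $\theta$,*

$$|r_{1:n}(\theta)|+\max_{a\in A}|r_{1:n}(a)-r(a;F_Z)|\le\frac{\delta}{2\sqrt D}\quad\Longrightarrow\quad|\theta-\theta_*|\le(2\sqrt D+1)\,\epsilon. \tag{6}$$

*Proof:* Let $e$ range over the $2D$ signed coordinate vectors. By (2), used with a constant between $\delta$ and $m(\epsilon)$, the function $\mathcal{R}(\theta)-\delta e^T\theta$ tends to infinity and so has a minimizer $a_e$. Then $r(a_e;F_Z)=\delta e$, and $|a_e-\theta_*|<\epsilon$ by (1). Let $A$ consist of these points.

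Given $\theta$ satisfying the left side of (6), put $\rho=|\theta-\theta_*|$. Choose $e$ with $e^T(\theta-\theta_*)\ge\rho/\sqrt D$ and write $a=a_e$. Convexity gives $(r_{1:n}(\theta)-r_{1:n}(a))^T(\theta-a)\ge0$. Therefore

$$\begin{aligned}\delta\Big(\frac{\rho}{\sqrt D}-\epsilon\Big)&\le r(a;F_Z)^T(\theta-a)\\&\le\big(r(a;F_Z)-r_{1:n}(a)+r_{1:n}(\theta)\big)^T(\theta-a)\le\frac{\delta}{2\sqrt D}(\rho+\epsilon).\end{aligned}$$

Solving for $\rho$ proves (6). ■

The law of large numbers at the points of $A$ now gives the conclusion of Theorem 1(d) for every convex loss. It also has a finite sample form.

**Corollary 1 (Finite Sample Bound)** *In Proposition 2, suppose that every coordinate of the score lies in $[-L,L]$ for a constant $L$. With probability at least $1-4D^2\exp\big(-n\delta^2/(32D^2L^2)\big)$, every $\theta$ with $|r_{1:n}(\theta)|\le\delta/(4\sqrt D)$ lies within $(2\sqrt D+1)\epsilon$ of $\theta_*$.*

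*Proof:* By Hoeffding's inequality [7], an average of $n$ iid variables in $[-L,L]$ differs from its mean by more than $s$ with probability at most $2\exp(-ns^2/(2L^2))$. Apply this with $s=\delta/(4D)$ to the $D$ coordinates of the score at the $2D$ points of $A$, and use (6). ■

## 3 REGRESSION WITH AN OSCILLATING LOSS

This section shows why part (d) needs a hypothesis on the tails. The construction rests on the familiar fact that sinusoids of unbounded frequency have infinite capacity, see e.g. [14].

Let $D=1$, and let $X$ and $Y$ be independent and uniform on $[1,2]$ and $[-\pi,\pi]$ respectively. For $\kappa>0$ put

$$\ell(\theta;(x,y))=\varphi_\kappa(\theta x-y),\qquad\varphi_\kappa(e)=\sqrt{1+e^2}+\kappa(1-\cos e). \tag{7}$$

This is the smoothed $\ell_1$ loss of [11] with a periodic term added. It is smooth and nonnegative, and its score is bounded by $2(1+\kappa)$. The data are bounded and have a density, so the moment and non-collinearity assumptions of [11] hold as well.

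**Proposition 3 (Role of the Tails)** *For every $\kappa>0$, the loss (7) has the separated root $\theta_*=0$, and for every $n$, almost surely,*

$$\sup_\theta|r_{1:n}(\theta)-r(\theta;F_Z)|\ge\kappa. \tag{8}$$

*If $\kappa<1$, the loss has regular tails. If $\kappa\ge1$, there are estimators $\hat\theta_n\ge n$ with $|r_{1:n}(\hat\theta_n)|<1/n$ almost surely. If $\kappa>1$, they can be chosen to be exact roots.*

*Proof:* Write $\varphi_\kappa'(e)=\psi(e)+\kappa\sin e$ with $\psi(e)=e/\sqrt{1+e^2}$. The sine averages to zero over $Y$, so $r(\theta;F_Z)=E[X\psi(\theta X-Y)]$. This function is strictly increasing and vanishes at $0$ by symmetry, which gives (1). It tends to $3/2$ as $\theta\to+\infty$. For $\kappa<1$ we have $\liminf|\varphi_\kappa'|=1-\kappa>0$ at both ends, so Proposition 1 applies.

Kronecker's theorem [5, Chapter XXIII] states that if $x_1,\dots,x_n$ are linearly independent over $\mathbb{Q}$, then for every $T$ the points $(\theta x_1,\dots,\theta x_n)$ with $\theta>T$ are dense in $(\mathbb{R}/2\pi\mathbb{Z})^n$. Almost surely $X_1,\dots,X_n$ are linearly independent over $\mathbb{Q}$. Hence, for either $s\in\{-1,1\}$, there is a sequence $\theta_j\to+\infty$ with $\sin(\theta_jX_i-Y_i)\to s$ for all $i\le n$. Along it,

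$$r_{1:n}(\theta_j)\to(1+s\kappa)\,\bar X_n,\qquad\bar X_n=\frac1n\sum_{i=1}^nX_i\ge1.$$

The two limits differ by at least $2\kappa$, while $r(\theta_j;F_Z)\to3/2$ along both sequences. This proves (8).

If $\kappa=1$, one limit is zero. Take for $\hat\theta_n$ the first rational, in a fixed enumeration, with $\theta\ge n$ and $|r_{1:n}(\theta)|<1/n$. If $\kappa>1$, the limits have opposite signs, so the continuous function $r_{1:n}$ has arbitrarily large roots. Take the smallest root in $[n,\infty)$. ■

By (8), the uniform law in [11, Lemma 1] is false in the generality stated. Its proof applies a count of dichotomies that is valid for half-spaces to level sets of the score, which need not be half-spaces. For $0<\kappa<1$, all approximate empirical roots nevertheless converge by Theorem 1(d), so no proof through uniform convergence of the scores on $\mathbb{R}^D$ can reach this case. Within the family (7), the condition of Proposition 1 is exactly the condition for consistency. It is not claimed to be necessary for every other loss.

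## 4 CONCLUSION

The convergence of empirical Z-estimators follows from two elementary facts. A nonnegative risk with a separated root is minimal there and grows linearly, and a one-sided bound on one projection of the score excludes a whole region of parameters. These replace quantization, capacity bounds and the appeal to a general consistency theorem. Under the original hypotheses, approximate empirical roots converge precisely when they are bounded in probability. Regular tails or convexity make this boundedness automatic, and the oscillating loss shows that it can otherwise fail.
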